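# A Convex Loss That Provably Exploits Human-AI Dependence for Learning to Defer

Claude

*Autonomous unpublished manuscript*

## Abstract

In *learning to defer* (L2D), a model either predicts a label or passes the instance to an expert. Wei, Cao and Feng (2024) observed that the optimal choice is determined by the cases in which exactly one of the two is right. From this they derived the dependent cross-entropy (DCE) loss and proved that its exact minimizers are Bayes optimal. We strengthen their result to an excess-risk bound that improves with the dependence. Our *dependent Brier* loss uses the same scores and decision rule, allows any number of experts, and is convex, and exp-concave on a ball containing its minimizers. For one expert and well-separated class posteriors, a surrogate excess risk $\Delta$ gives a deferral excess risk $O(\sqrt{\nu\Delta}+\Delta)$, where $\nu$ vanishes under maximal positive dependence. DCE admits no such bound. We also show that no consistent mixable loss has a better regret transfer on any distribution with non-atomic features. This holds for any number of outputs, up to constants linear in the number of experts and a remainder for three-way near-ties.

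## 1. Introduction

A model used in a hospital or a court rarely works alone. *Learning to defer* (Madras et al., 2018; Mozannar & Sontag, 2020) trains it to hand an instance to a human who is more likely to be right. The two often make related mistakes: a scan that misleads a network may also mislead a radiologist. Such a scan carries no information about which of them to trust.

The 0-1-deferral risk is hard to minimize, so L2D systems are trained with surrogate losses. Mozannar & Sontag (2020), Verma & Nalisnick (2022) and Cao et al. (2023) gave consistent surrogates based on the separate accuracies of the model and the expert. Wei et al. (2024) proposed using their joint behavior instead. They restated the Bayes rule in terms of the two events on which exactly one party is right, designed the DCE loss accordingly, and proved its consistency (their Theorem 4.1).

That theorem concerns exact minimizers, and its conclusion is the same for independent and for strongly dependent errors. The later bounds reviewed in Section 2.2 do not involve the dependence either. This leaves a question: can a tractable surrogate turn dependence into a stronger guarantee, and how large can the gain be?

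We answer it with a loss that is exactly flat between two leading actions whenever both are right or both are wrong. Our contributions are as follows:

- We show that DCE has only a square-root regret transfer even under maximal dependence. The same holds for every consistent mixable loss whose risk depends on the accuracies alone. (Section 3)
- We construct a convex loss with one score per action. Its excess-risk bound adapts to the dependence and has absolute constants. (Sections 4.1 and 4.2)
- We prove that this bound is essentially optimal among mixable losses, distribution by distribution. (Section 4.3)
- We derive finite-sample guarantees with a matching minimax lower bound. (Section 4.4)

## 2. Preliminaries

This section fixes notation and reviews the known guarantees.

### 2.1. Problem Setting

There are $K\ge2$ classes and $J\ge1$ experts. Wei et al. (2024) treat $J=1$. An example consists of a feature $X$, a label $Y\in[K]$ and expert predictions $M\in[K]^J$. The system chooses among $N=K+J$ actions. The *correctness vector* $c\in\{0,1\}^N$ has entries
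$$c_k=\mathbb I_{Y=k}\quad(k\in[K]),\qquad c_{K+j}=\mathbb I_{M_j=Y}\quad(j\in[J]).$$
It always contains both a zero and a one, and $\|c\|^2\le J+1$. Action $i$ has 0-1-deferral loss $1-c_i$, accuracy $\mu_i(x)=\mathbb E[c_i|x]$, and regret $\rho_i(x)=\max_k\mu_k(x)-\mu_i(x)$.

A scoring function $g:\mathcal X\to\mathbb R^N$ selects an action $\varphi(g(x))$ of largest score, under any fixed tie-breaking rule. Its deferral excess risk is
$$\mathcal E(g)=\mathbb E[\rho_{\varphi(g(X))}(X)].$$
For a surrogate $L$, let $\Delta_L(g)$ be the $L$-risk of $g$ minus the infimum over all measurable functions. We call $L$ *consistent* if $\Delta_L(g_k)\to0$ implies $\mathcal E(g_k)\to0$ for every distribution.

For $J=1$, write $\perp$ for deferral and $r$ for a most probable class at $x$, and put
$$p_+(x)=\mathbb P(Y\ne r,\,M=Y|x),\qquad p_-(x)=\mathbb P(Y=r,\,M\ne Y|x).$$
The *dependent Bayes optimality* of Wei et al. (2024) is the rule that defers when $p_+>p_-$ and predicts $r$ otherwise.

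### 2.2. Consistent Surrogate Losses for L2D

Let $q$ be the class of largest score in $s\in\mathbb R^{K+1}$, and let $\psi^i_S=e^{s_i}/\sum_{k\in S}e^{s_k}$. The DCE loss is
$$L_{\rm DCE}=-\mathbb I_{m\ne y}\log\psi^y_{[K+1]}-\mathbb I_{m=y}\big(\log\psi^y_{[K]}+\log\psi^\perp_{[K+1]\setminus\{q\}}\big).$$

Bounds of the form $\mathcal E\le C\sqrt{\Delta}$ are known for the asymmetric softmax (Cao et al., 2023), for multi-expert cross-entropy (Mao et al., 2024), and for the decoupled loss of Montreuil et al. (2026). The risk of the PiCCE loss (Liu et al., 2026) involves the joint law of the experts, and its consistency is proved under a condition on that law. Mozannar et al. (2023) and Mao et al. (2025) use the total softmax mass of the correct actions. The latter obtain $\mathcal E\le N\Delta$ for a non-convex loss. Cao et al. (2025) and Mohri & Zhong (2026) obtain linear bounds for convex smooth losses in general prediction problems.

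Any such bound can be improved by rescaling the loss, so comparisons need a normalization. We use mixability (Vovk, 1998), the standard condition for $O(1/n)$ surrogate rates (van Erven et al., 2015). Consider a loss $L$ with values in $[0,\infty)$ on an arbitrary set of reports, with an arbitrary map from reports to actions. It is *$\beta$-mixable* if, for all reports $s_0,s_1$ and $\lambda\in[0,1]$, some report $s$ satisfies
$$e^{-\beta L(s,y,m)}\ge(1-\lambda)e^{-\beta L(s_0,y,m)}+\lambda e^{-\beta L(s_1,y,m)}\quad\text{for all }y,m.$$
It is *$\beta$-exp-concave* if one can take $s=(1-\lambda)s_0+\lambda s_1$. The cross-entropy, logistic one-versus-all and decoupled losses are mixable. A loss with a distribution-free linear bound is not, by Lemma A.1 below.

## 3. Quantifying the Dependent Bayes Optimality

We first show what existing losses miss, and then define the quantities that a bound should depend on.

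### 3.1. Limitation of Existing Losses

Take $K=2$, $J=1$ and a single feature value. For $0<\varepsilon\le1/8$, define $P_\varepsilon$ by
$$\mathbb P(Y=M=1)=\tfrac34,\qquad\mathbb P(Y=M=2)=\varepsilon,\qquad\mathbb P(Y=2,M=1)=\tfrac14-\varepsilon.$$
Here $p_+=\varepsilon$ and $p_-=0$: the expert is right whenever the optimal classifier is. No example ever favors that classifier over the expert.

**Proposition 3.1.**

*(a) For small $\varepsilon$, the DCE risk under $P_\varepsilon$ has a minimizer $s_\varepsilon$, and there is a score $s'_\varepsilon$ with $\mathcal E(s'_\varepsilon)=\varepsilon$ and $\Delta_{\rm DCE}(s'_\varepsilon)=O(\varepsilon^2)$. For $\varepsilon=n^{-1/2}$, minimizing the DCE loss over $\{s_\varepsilon,s'_\varepsilon\}$ on $n$ examples returns $s'_\varepsilon$ with probability bounded away from zero as $n\to\infty$.*

*(b) Let $L$ be consistent and $\beta$-mixable, with a conditional risk that depends on the distribution only through $\mu$. Under $P_\varepsilon$, some report has $\mathcal E\ge\varepsilon$ and $\Delta_L\le10\varepsilon^2/\beta$.*

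The proof is in Appendix A.

### 3.2. Measures of Dependence

At each $x$, order the actions $a_1,a_2,\dots$ by decreasing accuracy, breaking ties by index. Put
$$\delta=\rho_{a_2},\qquad\Gamma=\rho_{a_3},\qquad D=\mathbb P(c_{a_1}\ne c_{a_2}|x).$$
When the two best actions are $r$ and $\perp$, we have $\delta=|p_+-p_-|$ and $D=p_++p_-$. As in McNemar's (1947) test, the ratio $\delta/D$ measures how one-sided the discordant examples are. The regret at stake in comparisons with ratio at most $t$ is
$$\omega(t)=\mathbb E[\delta\,\mathbb I_{\delta\le tD}].$$
For fixed accuracies, a larger covariance of $c_{a_1}$ and $c_{a_2}$ lowers $D$, and so can only lower $\omega$.

To cover three or more competing actions, let $A_t=\{i:\rho_i(x)\le t\}$ and
$$W_t(x)=\mathbb P\big(c\text{ is not constant on }A_{t|A_t|}\,\big|\,x\big).$$
This is the probability that the choice among the near-optimal actions matters. It lies in $[0,1]$ and is nondecreasing in $t$.

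### 3.3. A Stronger Deferral Principle

Wei et al. (2024) ask that an example on which both parties are right should not decide between them. DCE meets this requirement by symmetry in $s_q$ and $s_\perp$. It is still strictly convex in $s_q-s_\perp$, so each such example pulls the two scores toward a tie and dilutes the informative examples. We require more:

1. If the two leading actions are both right or both wrong, the loss should be *constant* in their score difference near the tie.
2. If exactly one is right, the loss should favor it and have positive curvature in that difference.

The difficulty is to meet both requirements while keeping convexity and consistency, although the leading pair changes with the scores.

## 4. Proposed Dependent Surrogate Loss

We now define the loss and state its guarantees.

### 4.1. Formulation of the Proposed Loss

For $u\in\mathbb R^N$, let
$$\gamma_c(u)=\max_{i:c_i=1}u_i-\max_{i:c_i=0}u_i,\qquad\Omega_c(u)=\tfrac12\|u\|^2+\tfrac12\gamma_c(u)^2.$$
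The **dependent Brier** (DB) loss is
$$L_{\rm DB}(s,c)=\max_{u\in\mathbb R^N}\{\langle s,u-c\rangle-\Omega_c(u)\}+\Omega_c(c).\tag{1}$$

This has the Fenchel–Young form of Blondel et al. (2020). The idea of flattening such a loss by putting a kink in its regularizer is due to Cao et al. (2025). Our regularizer differs in being non-convex and dependent on the outcome, so the loss is flat only on outcomes that do not distinguish the leading actions.

Let $\mathcal B=\{s:\|s\|\le3\sqrt{J+1}\}$ and $\beta_J=1/(18(J+1))$.

**Proposition 4.1.**

*(a) Let $\sigma=\min\{\max_{c_i=1}s_i,\ \max_{c_i=0}s_i\}$, and let $\ell$ be the unique solution of*
$$\sum_i(s_i-\ell)_+=\tfrac12(\ell-\sigma).\tag{2}$$
*Then*
$$L_{\rm DB}(s,c)=\tfrac12\|s-c\|^2+\tfrac12-\tfrac12\sum_i(s_i-\ell)_+^2-\tfrac14(\ell-\sigma)^2.\tag{3}$$

*(b) The loss is nonnegative and convex on $\mathbb R^N$. On $\mathcal B$, it is at most $9(J+1)$ and is $\beta_J$-exp-concave.*

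*(c) Every conditional risk is coercive, and all its minimizers lie in $\mathcal B$.*

The proof is in Appendix B. Equation (2) is solved by sorting, as for sparsemax (Martins & Astudillo, 2016), so the loss takes $O(N\log N)$ time to evaluate.

To see the principle at work, let $s_a\ge s_b$ be the two largest scores.

- Suppose $c_a=c_b$ and $2(s_a-s_b)<s_b-\sigma$. Then both scores exceed $\ell$ and their quadratic terms cancel in (3). Locally, the loss depends on them only through $s_a+s_b$.
- Suppose $c_a\ne c_b$. Then (3) equals $\frac12\|s-c\|^2+\frac12-\frac16(s_a-s_b)^2$. This favors the correct action and is strictly convex in the difference.

### 4.2. Consistency of the Proposed Loss

**Theorem 4.2** (Dependent excess-risk bound)**.** *For all $K\ge2$ and $J\ge1$, every distribution, every measurable $g$ and every $t>0$,*
$$\mathcal E(g)\le\frac{8\Delta_{\rm DB}(g)}{t}+\omega(t)+t\,\mathbb E[W_t\,\mathbb I_{\Gamma\le2t}].\tag{4}$$
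*Moreover, $\mathcal E(g)\le\sqrt{8\Delta_{\rm DB}(g)}$. In particular, the loss is consistent, and every minimizer of its risk induces a Bayes optimal rule.*

The last statement is the counterpart of Theorem 4.1 of Wei et al. (2024). The loss does not involve $t$, so (4) can be optimized separately for each distribution. Its final term is supported on inputs where at least three actions are nearly tied.

The proof is in Appendix C. In outline, we tilt the conditional risk toward the selected action and examine the tilted minimizer. If the selected action still lies far below the top score there, the surrogate excess risk is large. Otherwise, only outcomes that separate near-optimal actions can account for its regret.

For one expert, define
$$\nu=\mathbb E\min\{p_+,p_-\}=\mathbb E\big[\min\{\mu_r,\mu_\perp\}-\mathbb P(Y=M=r|X)\big].$$
Thus $\nu$ measures how far the probability of joint success falls below the largest value that the accuracies allow.

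**Corollary 4.3.** *Let $J=1$, and suppose that almost surely $\mu_r-\mu_k\ge\Gamma_0>0$ for every class $k\ne r$. Then*
$$\mathcal E(g)\le8\sqrt{2\nu\,\Delta_{\rm DB}(g)}+\frac{16}{\Gamma_0}\Delta_{\rm DB}(g).$$

No gap between the model and the expert is assumed. On $P_\varepsilon$ the corollary gives $\mathcal E\le32\Delta_{\rm DB}$ uniformly in $\varepsilon$. Proposition 3.1 rules out any such linear bound for DCE.

### 4.3. Optimality of the Proposed Loss

For a fixed distribution, the exact regret transfer of a loss $L$ is
$$\Psi_L(z)=\sup\{\mathcal E(g):\Delta_L(g)\le z\}.$$

**Theorem 4.4.** *Let $L$ be any consistent $\beta$-mixable loss, with any report set and decision rule. For every distribution whose feature marginal is non-atomic, and every $z>0$,*
$$\Psi_{\rm DB}(z)\le9\,\Psi_L(3z/\beta)+\inf_{0<t\le1/2}\Big\{\frac{9z}{t}+t\,\mathbb P(\Gamma\le2t)\Big\}.$$

The proof is in Appendix D. If $L$ is scaled to have the same mixability constant $\beta_J$ as DB, the argument of $\Psi_L$ is $54(J+1)z$. For one expert, all constants are therefore absolute. The remainder is at most $18z/\Gamma_0$ if $\Gamma\ge\Gamma_0$ almost surely, and it is $O(z^{3/4})$ if $\mathbb P(\Gamma\le t)=O(t^2)$.

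One admissible competitor is the log loss on all $K2^J$ correctness vectors, which models the dependence completely. Estimating a full outcome distribution is a known route to variance-dependent bounds (Wang et al., 2024). Theorem 4.4 shows that $K+J$ scores match this competitor up to the stated factors and remainder. It also complements the worst-case square-root lower bounds of Frongillo & Waggoner (2021) and Bao & Takatsu (2024) with a comparison on each distribution.

### 4.4. Learning from Samples via the Proposed Loss

**Proposition 4.5.**

*(a) Let $\mathcal G$ be a finite class of $\mathcal B$-valued functions containing a global minimizer of the DB risk. With probability at least $1-\xi$, every empirical minimizer $\hat g$ on $n$ i.i.d. examples satisfies*
$$\Delta_{\rm DB}(\hat g)\le216(J+1)\frac{\log(|\mathcal G|/\xi)}n.$$
*Under the assumptions of Corollary 4.3, it follows that*
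$$\mathcal E(\hat g)=O\left(\sqrt{\frac{\nu\log(|\mathcal G|/\xi)}n}+\frac{\log(|\mathcal G|/\xi)}{\Gamma_0\,n}\right).$$

*(b) Let $d\ge1$ be an integer, $0<\nu\le1/12$ and $n\ge d/\nu$. There are a class $\mathcal G$ of size $2^d$ and a family of distributions that satisfy these assumptions, with this $\nu$ and $\Gamma_0=1/2$, such that every learner has expected excess risk at least $\sqrt{\nu d/(32n)}$ on some member of the family.*

The proof is in Appendix E. On $P_\varepsilon$, consider two-element classes that contain the population minimizer of the loss being used. DB has excess risk $O(1/n)$ on every such class in $\mathcal B$, whereas DCE can incur $n^{-1/2}$ with constant probability.

## 5. Conclusion

The dependence pattern identified by Wei et al. (2024) governs how efficiently a surrogate guarantee can be converted into a deferral guarantee. A convex loss with one score per action achieves essentially the best conversion available to mixable losses.

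We have not shown that the three-way remainder or the factor $J+1$ in Section 4.3 is necessary. The DB scores are not confidence estimates, so applications that need such estimates would require a separate estimator. Our results are theoretical, and an empirical comparison is left for future work.

## A. Proof of Proposition 3.1

We begin with a lemma that is also used in Appendix D. Its key step, inequality (5), is the central condition of van Erven et al. (2015).

**Lemma A.1.** *Let $L$ be consistent and $\beta$-mixable, and let $Q$ be a law of $(Y,M)$ with $0<\delta\le D/2$. Under $Q$, some report has deferral regret at least $\delta$ and surrogate excess risk strictly less than $3\delta^2/(\beta D)$.*

*Proof.* Let $w_+=Q(c_{a_1}>c_{a_2})$ and $w_-=Q(c_{a_1}<c_{a_2})$. Then $w_\pm=(D\pm\delta)/2>0$. Define $Q'$ by rescaling $Q$ on these two events so that their masses are exchanged. The two laws have the same support, and $a_1$ is strictly suboptimal under $Q'$. With $\kappa=\delta/D\le1/2$,
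$$\mathrm{KL}(Q\|Q')=\delta\log\frac{1+\kappa}{1-\kappa}\le\frac{2\kappa\delta}{1-\kappa^2}<\frac{3\delta^2}D.$$

Take reports $s_k$ whose $Q'$-risks tend to the infimum. By consistency, they eventually avoid the action $a_1$, so their regret under $Q$ is at least $\delta$. Their loss vectors are bounded on the finite common support. After passing to a subsequence, these vectors converge to some $f^\circ$.

Let $f$ be the loss vector of any report. Mixing that report with $s_k$ cannot give a $Q'$-risk below the infimum $\mathbb E_{Q'}f^\circ$. Letting $k\to\infty$, we obtain
$$\mathbb E_{Q'}\log\big(1-\lambda+\lambda e^{\beta(f^\circ-f)}\big)\le0\qquad(0\le\lambda\le1).$$
Differentiation at $\lambda=0$ gives
$$\mathbb E_{Q'}e^{\beta(f^\circ-f)}\le1.\tag{5}$$
By Jensen's inequality,
$$\beta\,\mathbb E_Q[f^\circ-f]-\mathrm{KL}(Q\|Q')=\mathbb E_Q\log\Big(\frac{Q'}Qe^{\beta(f^\circ-f)}\Big)\le0.$$
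Since $f$ was arbitrary, the $Q$-excess risks of $s_k$ converge to at most $\mathrm{KL}(Q\|Q')/\beta$. Any sufficiently late $s_k$ proves the lemma. ∎

**Part (b).** Keep the accuracies of $P_\varepsilon$, but make $\mathbb I_{M=Y}$ independent of $Y$. The resulting law has $\delta=\varepsilon$ and $D=3/8-\varepsilon/2\ge5/16$. Lemma A.1 gives a report with regret at least $\varepsilon$ and surrogate excess risk at most $10\varepsilon^2/\beta$. Both quantities are unchanged under $P_\varepsilon$.

**Part (a).** Exchanging $s_1$ and $s_2$ changes the DCE loss only through its term $-s_y$. It therefore suffices to minimize over $s_1\ge s_2$. By shift invariance, write $s=(v,0,w)$ with $v\ge0$. With $\alpha=3/4+\varepsilon$, the risk is
$$-\tfrac34v-\alpha w+\alpha\log(1+e^v)+\alpha\log(1+e^w)+(1-\alpha)\log(1+e^v+e^w).$$
Its Hessian is positive definite. At $\varepsilon=0$, its gradient vanishes at
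$$v=w=v_0:=\log\frac{5+\sqrt{37}}2>0.$$
By the implicit function theorem, a global minimizer $s_\varepsilon$ exists for small $\varepsilon$ and depends smoothly on $\varepsilon$.

Put $s'_\varepsilon=(v_0+\zeta\varepsilon,\,0,\,v_0+\zeta\varepsilon-\varepsilon)$, for a constant $\zeta$ chosen below. This score selects class 1 and has regret $\varepsilon$. It lies within $O(\varepsilon)$ of $s_\varepsilon$. Hence the excess loss $Z=L_{\rm DCE}(s'_\varepsilon)-L_{\rm DCE}(s_\varepsilon)$ satisfies $|Z|=O(\varepsilon)$ and $\mathbb EZ=O(\varepsilon^2)$.

On the event $Y=M=1$, the loss is $\log(1+e^{-v})+\log(1+e^{-w})$, whose derivative along $(1,1)$ is nonzero. We can thus choose $\zeta$ so that $Z/\varepsilon$ has a nonzero limit on this event. Then $\operatorname{Var}(Z)/\varepsilon^2$ has a positive limit.

For $\varepsilon=n^{-1/2}$, a sum of $n$ independent copies of $Z$ has bounded mean, variance tending to a positive constant, and uniformly vanishing summands. By the Lindeberg central limit theorem, it is negative with probability bounded away from zero. ∎

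## B. Proof of Proposition 4.1

**Part (a).** Fix an action $a$ of largest score, so that $\sigma=\max\{s_j:c_j\ne c_a\}$. By monotonicity, (2) has a unique solution, and $\sigma\le\ell\le s_a$.

The maximizers in (1) are the minimizers of
$$H(u)=\tfrac12\|u-s\|^2+\tfrac12\gamma_c(u)^2,$$
and $L_{\rm DB}=\frac12\|s-c\|^2+\frac12-\min H$. For any $u$, let $v=\max_{c_i=c_a}u_i$ and $w=\max_{c_i\ne c_a}u_i$. Then
$$
\begin{aligned}
H(u)&\ge\tfrac12\sum_{c_i=c_a}(s_i-v)_+^2+\tfrac12(w-\sigma)_+^2+\tfrac12(v-w)^2\\
&\ge\tfrac12\sum_{c_i=c_a}(s_i-v)_+^2+\tfrac14(v-\sigma)_+^2.
\end{aligned}
$$
The last expression has a strictly increasing derivative in $v$. That derivative vanishes at $v=\ell$, because actions with $c_i\ne c_a$ contribute nothing to (2).

Equality in both steps at $v=\ell$ requires $w=(\ell+\sigma)/2$, and it holds exactly for the vectors
$$u_i=\min\{s_i,\ell\}+\tfrac12(\ell-\sigma)\,\mathbb I_{i=j},\qquad\text{where }c_j\ne c_a\text{ and }s_j=\sigma.\tag{6}$$
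These are therefore all the maximizers in (1), and (3) follows.

We record a consequence for Appendix C. Since $\Omega_c(u)\ge\frac12\|u\|^2$, the maximum in (1) can locally be restricted to a compact set. By Danskin's theorem, the subgradients of $L_{\rm DB}(\cdot,c)$ at $s$ are the vectors $U-c$ with $U$ in the convex hull of (6). Each such $U$ has $U_a=\ell$ and $\min\{s_i,\ell\}\le U_i\le\ell$. Thus
$$0\le U_a-U_i\le(\ell-s_i)_+\le s_a-s_i\qquad\text{for all }i.\tag{7}$$

**Part (b).** Substitute $u=c+w$ in (1). Since $\gamma_c(c+w)=1+\gamma_c(w)$,
$$L_{\rm DB}(s,c)=\max_w\{\langle s-c,w\rangle-\gamma_c(w)-\Omega_c(w)\}.$$
The first two terms are positively homogeneous of degree one in $w$, and the third is of degree two. Maximizing along rays gives $L_{\rm DB}=F^2/2$, where
$$F(s)=\max\Big\{0,\ \max_{\Omega_c(w)=1/2}\big[\langle s-c,w\rangle-\gamma_c(w)\big]\Big\}.$$
The function $F$ is nonnegative and convex, so $L_{\rm DB}$ is convex.

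The constraint implies $\|w\|\le1$, so $F$ is 1-Lipschitz. Also $F(0)^2=2\Omega_c(c)\le J+2\le\frac32(J+1)$. On $\mathcal B$ we therefore have
$$F^2\le\big(3+\sqrt{3/2}\big)^2(J+1)\le1/\beta_J.$$
The map $z\mapsto e^{-\beta_Jz^2/2}$ is concave and nonincreasing on $[0,\beta_J^{-1/2}]$. Its composition with $F$ is hence concave on $\mathcal B$.

**Part (c).** Up to a constant, the conditional risk is $\mathbb E\,\Omega_c^*(s)-\langle s,\mu\rangle$, where $\Omega_c^*$ is the convex conjugate. This conjugate is positively homogeneous of degree two. From $\gamma_c(u)^2\le2\|u\|^2$ we get $\Omega_c^*(s)\ge\|s\|^2/6$, which proves coercivity. At a minimizer $s$, differentiation along the ray through $s$ gives
$$\langle s,\mu\rangle=2\,\mathbb E\,\Omega_c^*(s)\ge\|s\|^2/3.$$
Hence $\|s\|\le3\|\mu\|\le3\sqrt{J+1}$. ∎

## C. Proofs of Theorem 4.2 and Corollary 4.3

Fix $x$, and let $R(s)=\mathbb E[L_{\rm DB}(s,c)|x]$. Probabilities and expectations in the next lemma are conditional on $x$.

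**Lemma C.1.** *Suppose that $b$ has the largest score in $s$ and that $\rho_b>0$. Then some $\tau>0$ satisfies*
$$R(s)-\min R\ge\tau\rho_b/8\qquad\text{and}\qquad\rho_b\le\tau W_\tau.$$

*Proof.* Put $\theta=\rho_b/4$. Let $v$ minimize the coercive convex function
$$G(v)=R(v)+\theta\big(\max_iv_i-v_b\big).$$
Choose $a\in\arg\max_iv_i$, and set $h=v_a-v_b$ and $\tau=2h$. Since $b$ has the largest score in $s$,
$$R(s)=G(s)\ge G(v)\ge\min R+\theta h.$$
This is the first inequality.

For each outcome $c$, let $\ell_c$ and $\sigma_c$ be the quantities of Proposition 4.1 at $v$. The condition $0\in\partial G(v)$ gives a probability vector $\pi$ and vectors $U^c$ satisfying (7) at $v$, such that
$$\bar U:=\mathbb E\,U^c=\mu-\theta\pi+\theta e_b.$$
By (7), $\bar U_a\ge\bar U_{a_1}\ge\mu_{a_1}-\theta$. Also $\bar U_i\le\mu_i+\theta$ for every $i$. Thus
$$\rho_i\le\bar U_a-\bar U_i+2\theta\qquad\text{for all }i.\tag{8}$$
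Taking $i=b$ and using (7) again,
$$\rho_b/2\le\mathbb E(\ell_c-v_b)_+\le h\,\mathbb P(\ell_c>v_b).\tag{9}$$
In particular, $h\ge2\theta>0$. Combining this with (7) and (8) gives
$$\rho_i\le v_a-v_i+h\qquad\text{for all }i.\tag{10}$$

Let $k=|A_\tau|$. By (10), every action with $v_i\ge v_b$ belongs to $A_\tau$. This includes $b$, so at most $k-1$ actions have $v_i>v_b$. On the event $\ell_c>v_b$, equation (2) therefore yields
$$\ell_c-\sigma_c\le2(k-1)(v_a-\ell_c),$$
and hence
$$v_a-\sigma_c\le(2k-1)(v_a-\ell_c)\le(2k-1)h.$$
Some action $j$ has $c_j\ne c_a$ and $v_j=\sigma_c$. By (10), $\rho_j\le2kh=k\tau$ and $\rho_a\le h$. So $c$ is not constant on $A_{k\tau}$.

We have shown that $\mathbb P(\ell_c>v_b)\le W_\tau$. Substituting into (9) gives the second inequality. ∎

**Proof of Theorem 4.2.** Let $\rho(x)$ be the regret of the action selected by $g(x)$, and let $\Delta(x)=R(g(x))-\min R$. Conditional risks are continuous, so near-minimizers can be chosen measurably from a countable dense set. Hence $\mathbb E\Delta(X)=\Delta_{\rm DB}(g)$.

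Where $\rho>0$, Lemma C.1 and $W_\tau\le1$ give $\rho^2\le\tau\rho\le8\Delta(x)$. Jensen's inequality yields the square-root bound.

Now fix $t>0$ and a point with $\rho>0$. If $\tau>t$, then $\rho\le8\Delta(x)/t$. Otherwise $\rho\le tW_t$, by monotonicity.

In the second case, suppose also that $\Gamma>2t$. Then $\rho\le t$ forces the selected action to be $a_2$. Moreover $|A_t|\le2$, so $A_{t|A_t|}\subseteq A_{2t}\subseteq\{a_1,a_2\}$ and $W_t\le D$. Hence $\rho=\delta\le tD$. In all cases,
$$\rho\le8\Delta(x)/t+\delta\,\mathbb I_{\delta\le tD}+tW_t\,\mathbb I_{\Gamma\le2t}.$$
Taking expectations proves (4). ∎

**Proof of Corollary 4.3.** Every action outside $\{r,\perp\}$ has regret at least $\Gamma_0$. Hence $\Gamma\ge\Gamma_0$, and the last term of (4) vanishes for $t<\Gamma_0/2\le1/2$.

If $\delta\le tD$, then $\delta<\Gamma_0$, so the two best actions are $r$ and $\perp$. In that case $D=\delta+2\min\{p_+,p_-\}$, and
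$$\delta\le\frac{2t}{1-t}\min\{p_+,p_-\}\le4t\min\{p_+,p_-\}.$$
Thus $\mathcal E\le8\Delta_{\rm DB}/t+4t\nu$, and by continuity this also holds at $t=\Gamma_0/2$. Choose $t=\min\{\sqrt{2\Delta_{\rm DB}/\nu},\,\Gamma_0/2\}$, or $t=\Gamma_0/2$ if $\nu=0$. The case $\Delta_{\rm DB}=0$ follows from the square-root bound. ∎

## D. Proof of Theorem 4.4

Fix $t_0\in(0,1/2]$. The function $\omega$ is nondecreasing and right-continuous, with $\omega(t)\le t$. Therefore
$$t_*=\sup\{t\in(0,t_0]:t\,\omega(t)\le z\}$$
is positive. Applying (4) for $t<t_*$ and letting $t\uparrow t_*$ gives
$$\Psi_{\rm DB}(z)\le9z/t_*+t_0\,\mathbb P(\Gamma\le2t_0).$$
If $t_*=t_0$, this is the required bound. Otherwise it suffices to prove $\Psi_L(3z/\beta)\ge z/t_*$.

Suppose $t_*<t_0$. Right-continuity gives $\omega(t_*)\ge z/t_*$. By non-atomicity, there is a set $S\subseteq\{0<\delta\le t_*D\}$ with $\mathbb E[\delta\,\mathbb I_S]=z/t_*$.

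At each $x\in S$, Lemma A.1 supplies a report with regret at least $\delta$ and conditional surrogate excess risk strictly below $3t_*\delta/\beta$. The integral of this excess over $S$ is strictly below $3z/\beta$. Outside $S$, use reports close enough to optimal that the total remains at most $3z/\beta$. The resulting function has $\mathcal E\ge z/t_*$.

These choices can be made measurably. For each action, choose a countable set of reports whose loss vectors are dense among those of the reports selecting that action. The surrogate inequalities above are strict, so at each $x$ we may take the first suitable report in a fixed enumeration of these sets. ∎

## E. Proof of Proposition 4.5

**Part (a).** Let $g^*\in\mathcal G$ be a global minimizer. For $g\in\mathcal G$, put
$$V=\beta_J\big(L_{\rm DB}(g(X),c)-L_{\rm DB}(g^*(X),c)\big).$$
By Proposition 4.1, $|V|\le1/2$. Exp-concavity and the optimality of $g^*$ against $(1-\lambda)g^*+\lambda g$ give $\mathbb E\log(1-\lambda+\lambda e^{-V})\le0$. Differentiating at $\lambda=0$ yields $\mathbb Ee^{-V}\le1$.

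For $|v|\le1$ we have $1-v+v^2/3\le e^{-v}\le1-v+v^2$. The left inequality gives $\mathbb EV^2\le3\,\mathbb EV$. The right one then gives $\mathbb Ee^{-V/6}\le1-\mathbb EV/12$.

By Markov's inequality, the empirical risk of $g$ is at most that of $g^*$ with probability at most $\exp(-n\beta_J\Delta_{\rm DB}(g)/12)$. A union bound proves the first claim, and Corollary 4.3 gives the second.

**Part (b).** We use Assouad's method. Let $K=2$ and $J=1$, let $X$ be uniform on $[d]$, and put $t=\sqrt{d/(2n\nu)}\le1$. At each $x$, assign conditional probabilities as follows:

- The event $\{Y=M=1\}$ has mass $3/4$.
- The events $\{Y=M=2\}$ and $\{Y=1,M=2\}$ have masses $\nu$ and $\nu(1+t)$, in either order.
- The event $\{Y=2,M=1\}$ has the remaining mass.

This defines $2^d$ distributions. Each has class margin at least $1/2$ and $\min\{p_+,p_-\}=\nu$. Let $\mathcal G$ contain one DB minimizer for each distribution. These are $\mathcal B$-valued by Proposition 4.1(c).

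Consider two of the distributions that differ at a single $x$. Their $n$-sample KL divergence is
$$\frac nd\,\nu t\log(1+t)\le\frac12,$$
so their total variation distance is at most $1/2$ by Pinsker's inequality. They have different unique optimal actions at $x$, and any other action has regret at least $\nu t$. The learner's probabilities of a suboptimal action at $x$ under the two distributions therefore sum to at least $1/2$.

Averaging over all such pairs and over $x$, the expected excess risk under some distribution is at least $\nu t/4=\sqrt{\nu d/(32n)}$. ∎
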